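# How Far Switching Policies for Constrained sc-LTL Planning Can Be Compressed: The Thresholds 1, 1−1/e and 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many modes a switching policy needs to meet $k$ probabilistic constraints on a finite Markov decision process, when each constraint is an instance of one fixed co-safe linear temporal logic (sc-LTL) formula. Product constructions meet all feasible thresholds with exponentially many modes. We determine which fraction of the thresholds can be guaranteed, in the worst case, with $2^{o(k)}$ modes. When the number of states is at least linear and is subexponential in $k$, the supremum of these fractions is $1$, $1-1/e$ or $0$, and a test on the formula's automaton tells which. It is $1-1/e$ for reachability and $0$ for sequential reachability. For reachability we also settle the remaining model sizes: the value is $1$ with $o(k)$ states and $0$ with exponentially many. The lower bounds use explicit models and allow randomized mode updates. The matching policies are shown to exist, with no claim of efficient computation.

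## I. Introduction

An autonomous system often has many obligations of the same kind. An inspection drone, for example, may have to visit each of many sites with a prescribed probability. Its controller holds one decision table for each mode it can be in, so the number of modes limits what can be deployed.

Xuan and Wang [1] solve the planning problem with one sc-LTL objective and one sc-LTL constraint on a Markov decision process (MDP). Their optimal policy runs on the product with both automata, and it switches among three stationary policies according to which specification has been satisfied. With $k$ reachability specifications, the same design has $2^k-1$ modes. Exponentially many modes are known to be necessary for meeting the thresholds exactly [3]. We ask how far the thresholds must be lowered before the exponential growth disappears.

We answer this exactly when all specifications are instances of one formula. For models of at least linear and subexponential size, there are three kinds of formula:

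1. *Bounded* formulas, which are decided within a fixed number of steps, lose nothing.
2. *Local* formulas, such as $\lozenge C$, keep any fraction below $1-1/e$ with $2^{o(k)}$ modes. Any fraction above it requires $2^{\Omega(k)}$ modes in the worst case.
3. *Latching* formulas, such as $\lozenge(A\wedge\lozenge B)$, require $2^{\Omega(k)}$ modes in the worst case for every positive fraction.

The main difficulty is to show that $1-1/e$ can be approached under arbitrary dynamics. A policy that forgets its past may visit the same targets repeatedly, and the dynamics can correlate these repetitions. We let the policy keep a short message about each part of its past. The length of the messages is chosen so that later messages reveal almost nothing new about earlier visits. The repetitions then cost little more than independent ones would.

Sections II and III give the definitions and main theorems. Section IV reduces local formulas to reachability. Section V constructs the small policies, and Section VI proves the lower bounds. Section VII applies the classification to the specifications used in [1].

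### Related work

Exact planning with several specifications is well understood. Etessami et al. [2] solve it by a linear program on a product model. Randour, Raskin and Sankur [3, Lemma 3] show that visiting $k$ targets almost surely can require $2^{k/2}$ memory states, and Fijalkow and Horn [4] prove a $2^k-1$ bound for games. These bounds do not address a constant-factor loss. In the example of [3], a memoryless policy already reaches every target with probability $3/4$.

Related lower bounds appear in online allocation. Alon, Gurel-Gurevich and Lubetzky [5] show that sublinear memory forces linearly many collisions when each ball has boundedly many choices. Manshadi, Oveis Gharan and Saberi [6, Prop. 5.1] show that non-adaptive stochastic matching cannot beat $1-1/e$. The first level of our reachability construction is an allocation problem of this type. We show that its constant is the worst possible over all MDPs of subexponential size, and that nesting it drives the constant to zero on larger models.

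Compact approximate policies have also been studied for finite-horizon submodular rewards. Rohwedder and Zenklusen [7] lose a factor logarithmic in the horizon while remembering logarithmically many past vertices, by a rounding related to recursive greedy [8]. The windowed policies of [9] need a curvature condition that plain coverage does not satisfy. We are not aware of an earlier result that identifies the fraction attainable with subexponential memory, or that classifies formulas by it.

Finally, we borrow several techniques. Resampling a policy's behavior from a conditional law goes back to Derman and Strauch [10] and is applied to path segments in [7]. Our choice of message length uses the energy increment of the strong regularity lemma [11], together with the assignment step of Bregman clustering [12]. The bound for latching formulas embeds the index problem [13], and the pumping argument follows the theory of definite automata [14].

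## II. Preliminaries

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. Entropies use natural logarithms.

### A. Labeled Markov Decision Processes and Switching Policies

An MDP has finite sets of states $S$ and actions, a transition kernel, and an initial distribution $\beta$. We attach $k$ labeling functions $L_1,\dots,L_k:S\to\Sigma$, where $\Sigma=2^\Lambda$ for a fixed finite set $\Lambda$ of atomic propositions. A path $\sigma=s_0s_1\cdots$ produces $k$ words $L_i(\sigma)$. A general policy may use randomization and the entire history.

**Definition 1.** An *$M$-mode policy* keeps a mode $\mu_t$ from a set of at most $M$ elements, such that

- the law of $\mu_0$ depends only on $s_0$;
- the law of the action $a_t$ depends only on $(s_t,\mu_t)$;
- the law of $\mu_{t+1}$ depends only on $(\mu_t,s_t,a_t,s_{t+1})$.

It is *deterministic* if all these laws are point masses.

Everything the controller remembers, including automaton states, counts toward $M$.

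### B. Co-safe Linear Temporal Logic and Residual Automata

An LTL formula $\varphi$ is co-safe if every word satisfying it has a finite prefix all of whose extensions satisfy it [15]. The *residual* of a finite word $u$ is the set of infinite words $\omega$ with $u\omega\models\varphi$. There are finitely many residuals, and each is $\omega$-regular. They form the state set $Q$ of a deterministic automaton with transition function $\delta$ and initial state $q_{\rm init}$.

The residuals $\top=\Sigma^\omega$ and $\emptyset$, when present, are absorbing. We call the other states *pending*. By co-safety, a word satisfies $\varphi$ exactly when its run reaches $\top$.

For reachability, $\varphi=\lozenge C$, we call the indices $i\in[k]$ *targets* and write $\Gamma(s)=\{i:C\in L_i(s)\}$. A *product policy* has the form
$$a_t=f\big(s_t,\ \Gamma(s_0)\cup\dots\cup\Gamma(s_t)\big).$$
For any nonnegative weights on the targets, some product policy maximizes the expected weight of the visited targets. Indeed, this is a finite MDP on $S\times2^{[k]}$ with nonnegative rewards and bounded total reward, and such an MDP has a stationary deterministic optimal policy [16, Ch. 7].

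## III. Problem Formulation

Fix $\varphi$ and let $p_i(\pi)=P_\pi(L_i(\sigma)\models\varphi)$. A threshold vector $\tau\in[0,1]^k$ is *feasible* if $p(\pi)\ge\tau$ for some policy. An objective is included by taking its constrained optimal value as its threshold.

Let $m_\varphi(k,n,\alpha)$ be the least $M$ with the following property: for every model with at most $n$ states and every feasible $\tau$, some $M$-mode policy satisfies
$$p_i(\pi)\ge\alpha\tau_i\qquad\text{for all } i\in[k].$$
This number is nondecreasing in $n$. It is also nondecreasing in $k$, since specifications can be duplicated. For a size bound $n:\mathbb N\to\mathbb N$, define
$$\alpha_\varphi(n)=\sup\{\alpha\in[0,1]:\ \ln m_\varphi(k,n(k),\alpha)=o(k)\}.$$
We write $m_\lozenge$ and $\alpha_\lozenge$ for reachability.

We first note that no mode can be saved without some loss.

**Example 1.** The initial state is uniform over states $s_U$ with $\Gamma(s_U)=U$, one for each $U\subsetneq[k]$. All lead to an unlabeled hub, which has one action for each nonempty $I\subseteq[k]$. Action $I$ leads to an absorbing state with target set $I$ with probability $|I|^{-1/2}$, and otherwise to an unlabeled sink.

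The expected number of new targets is $|I\setminus U|/\sqrt{|I|}\le\sqrt{k-|U|}$, with equality only for $I=[k]\setminus U$. Let $\tau$ be the probability vector of the policy that makes this choice. Any policy meeting $\tau$ must make the same choice almost surely, so it needs $2^k-1$ modes at the hub. In particular, all three modes of [1] are necessary.

The loss needed for subexponential memory depends on the following distinction.

**Definition 2.** The formula $\varphi$ is *bounded* if no pending state lies on a cycle. It is *latching* if there are states $o,p,q\in Q$, nonempty words $x,z$, and words $u,v$ of equal length such that $p\ne q$, neither $p$ nor $q$ is $\top$, and
$$\delta(o,x)=o,\quad \delta(o,u)=p,\quad \delta(o,v)=q,\quad \delta(p,z)=p,\quad \delta(q,z)=q.$$
It is *local* if it is neither bounded nor latching.

A latching automaton can receive a bit arbitrarily late and hold it indefinitely without accepting. Its state $o$ is pending and lies on a cycle, so the three classes are disjoint. Each condition can be checked by graph search on $Q$ or $Q\times Q$.

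**Theorem 1.** Suppose that $n(k)$ is not $o(k)$ and that $\ln n(k)=o(k)$. For every sc-LTL formula $\varphi$,
$$\alpha_\varphi(n)=\begin{cases}1,&\varphi\text{ bounded},\\ 1-1/e,&\varphi\text{ local},\\ 0,&\varphi\text{ latching}.\end{cases}$$

**Theorem 2.** For reachability and every size bound $n$,
$$\alpha_\lozenge(n)=\begin{cases}1,&n(k)=o(k),\\ 1-1/e,&n(k)\text{ is not }o(k)\text{ and }\ln n(k)=o(k),\\ 0,&\ln n(k)\text{ is not }o(k).\end{cases}$$

Both proofs are completed in Section VI-C.

## IV. Reducing Local Formulas to Reachability via an Extended Model

The product with $k$ automata turns any formula into reachability, but it has exponential size. For local formulas, a polynomial extension is enough.

**Lemma 1.** If $\varphi$ is local, there is an integer $C$ such that for all $k,n,\alpha$, with $n'=(n+1)^C$,
$$m_\varphi(k,n,\alpha)\le n'\,m_\lozenge(k,n',\alpha),\qquad m_\lozenge(k,n,\alpha)\le m_\varphi(k,Cn,\alpha).$$

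*Proof.* Let $c=|Q|^2$. Consider two words of the same length, at least $2c$, that share their first $c$ and last $c$ letters. We claim that if neither leads to $\top$, they lead to the same state.

Suppose they do not. The run on the common prefix repeats a state $o$, which gives a loop $x$. Along the common suffix the two runs pass through $c+1$ pairs of states. Each pair has distinct entries, neither equal to $\top$. Some pair $(p,q)$ repeats, which gives a common loop $z$. The portions of the two words between $o$ and $(p,q)$ have equal length. Hence $\varphi$ is latching, a contradiction.

For the first inequality, extend the state at time $t$ to contain

- the first $c$ and the last $c+1$ states of $s_0\cdots s_t$;
- the number $\min(t,2c)$;
- the relation on $Q$ of being connected by a word of length exactly $(t-2c)_+$.

These data are updated deterministically and take at most $n'$ values.

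For each $i$, the extended state determines the set $Q_i$ of automaton states reached by words of length $t$ that agree with $L_i(s_0\cdots s_{t-1})$ in their first and last $c$ letters. For $t\le2c$ there is only one such word. The set $Q_i$ contains the true automaton state, and by the claim $Q_i\setminus\{\top\}$ has at most one element.

Place target $i$ at the extended state if $Q_i\setminus\{\top\}=\{q\}$ and $\delta(q,L_i(s_t))=\top$. If this target is visited, the true automaton state is $q$ or $\top$, so specification $i$ is satisfied. Conversely, $q_{\rm init}\ne\top$ because $\varphi$ is not bounded, and the target is visited at the step where the run first enters $\top$. The two problems therefore have the same feasible thresholds. An $M$-mode policy on the extended model is an $n'M$-mode policy on the original one.

For the second inequality, take a pending state $o$ on a cycle. Choose words $u_0,x,y$, with $x$ nonempty, such that $\delta(q_{\rm init},u_0)=\delta(o,x)=o$ and $\delta(o,y)=\top$. By repeating $x$ and padding $y$, assume $|x|=|y|$.

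Given a reachability model, prepend a chain on which every labeling reads $u_0$. Replace each state $s$ by a chain of length $|x|$, with the action chosen at its end. Along this chain, labeling $i$ reads $y$ if $i\in\Gamma(s)$ and $x$ otherwise. Specification $i$ now holds exactly when target $i$ is visited. The mode updates along a chain compose into one update, so an $M$-mode policy on the new model gives an $M$-mode policy on the old one with the same probabilities. ∎

## V. Sufficiency of Subexponentially Many Modes

This section concerns reachability. We prove a statement that also protects a chosen set $H$ of constraints from any loss.

**Theorem 3.** Consider a reachability model with $n$ states and $k$ targets, and a feasible $\tau$. Let $H\subseteq[k]$, let $0<\varepsilon<1$, and let $N\ge2$ be an integer. Put
$$\nu=2^{|H|}(n+1),\qquad J=\lceil4\varepsilon^{-2}\ln(N+1)\rceil .$$
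There is an $M$-mode policy with $p_i\ge\tau_i$ for $i\in H$ and $p_i\ge(1-1/e)(1-\varepsilon)\tau_i$ for $i\notin H$, where
$$\ln M\le\frac kN\ln(eN)+(2N)^J\ln\nu+\ln\big(N(k+1)\big).\tag{1}$$

We cut a product policy into blocks and replace its memory of earlier blocks by messages. We then choose the messages and combine the resulting policies.

### A. Cutting a Product Policy into Blocks

Fix a product policy $f$, and let $p_i^*$ be its probability of visiting target $i$.

For a state $s$ and a set $U\subseteq[k]$, the routine $\mathrm{Block}(s,U)$ starts at $s$ with $B=\emptyset$. At each current state $s'$, including the first, it adds $\Gamma(s')\setminus U$ to $B$. It stops if $|B|>k/N$, and otherwise plays $f(s',U\cup B)$.

The outcome of the routine is $(B,\xi)$, where $\xi$ is the state at which it stops. If it never stops, then $\xi=\bot$ and $B$ denotes the eventual value of the set. By convention, $\mathrm{Block}(\bot,U)$ has outcome $(\emptyset,\bot)$.

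The policy $f$ is a concatenation of blocks. Start with $\xi_0\sim\beta$ and $U_0=\emptyset$. Let $(B_j,\xi_j)$ be the outcome of $\mathrm{Block}(\xi_{j-1},U_{j-1})$, and let $U_j=U_{j-1}\cup B_j$. The sets $B_j$ are disjoint, so at most $N-1$ blocks stop. Hence $\xi_N=\bot$, and $B_1,\dots,B_N$ partition the set of visited targets.

Given maps $c_j:2^{[k]}\to[R]$ with $R\ge\nu$, define the messages
$$X_0=\xi_0,\qquad X_j=\big(c_j(B_j),\ B_j\cap H,\ \xi_j\big).$$
Since $\xi_N=\bot$, the transcript $X_{\le N}$ takes at most $(R\nu)^N\le R^{2N}$ values. Set
$$y_{ij}=P(i\in B_j\mid X_{\le j}),\qquad Y_i=\sum_{j=1}^Ny_{ij}.$$
Here and in the rest of this section, $P$ and $\mathbb E$ refer to $f$. In particular, $\mathbb EY_i=p_i^*$.

### B. Replacement of the History by Messages

**Lemma 2.** For every $w\in\mathbb R^k_{\ge0}$, there is a deterministic policy $\pi$ with at most $NR^{2N}(eN)^{k/N}$ modes such that
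$$\sum_iw_ip_i(\pi)\ge\sum_iw_i\,\mathbb E\Big[1-\prod_{j=1}^N(1-y_{ij})\Big].\tag{2}$$

*Proof.* First consider a randomized policy. Before block $j$ it holds a transcript $x_{<j}$, which includes the current state. It draws a fresh set $\hat U$ from the law of $U_{j-1}$ given $X_{<j}=x_{<j}$, and runs Block with this set. From the outcome $(\hat B_j,\hat\xi_j)$ it forms the next message $x_j$. If the block never stops, the remaining messages are used only in the analysis.

Under $f$, the law of $(B_j,\xi_j)$ given the past depends only on $(\xi_{j-1},U_{j-1})$. Therefore the new policy produces sets $b_1,\dots,b_N$ and transcript $x_{\le N}$ with probability
$$\beta(x_0)\prod_jP(B_j=b_j,\,X_j=x_j\mid X_{<j}=x_{<j})
=P(X_{\le N}=x_{\le N})\prod_jP(B_j=b_j\mid X_{\le j}=x_{\le j}).$$
Its transcript thus has the same law as under $f$. Given the transcript, the sets $\hat B_j$ are independent, and $\hat B_j$ contains $i$ with probability $y_{ij}$. Every element of $\hat B_j$ is actually visited, so this policy satisfies (2).

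It remains to avoid storing $\hat U$. Draw one such set independently in advance for each prefix $x_{<j}$ of positive probability. A run uses each prefix at most once, so the law of the run is unchanged. Some fixed table of sets therefore also satisfies (2).

With this table, the mode consists of the current prefix and the current set $B$. There are at most $NR^{2N}$ prefixes, and at most $\sum_{t\le k/N}\binom kt\le(eN)^{k/N}$ choices of $B$. ∎

### C. Choice of the Messages

The right side of (2) can be small if $Y_i$ is occasionally much larger than $1$. This is possible because the terms of $Y_i$ are conditioned on different prefixes. If they were all conditioned on the full transcript, their sum would be at most $1$. The next lemma finds messages for which the excess is negligible.

**Lemma 3.** For every $w\in\mathbb R^k_{\ge0}$, there are $R\ge\nu$ with $R^{2N}\le\nu^{(2N)^J}$ and maps $c_1,\dots,c_N$ such that
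$$\sum_iw_i\,\mathbb E(Y_i-1)_+\le\varepsilon\sum_iw_ip_i^*.$$

The Appendix contains the proof.

### D. Composing the Switching Policy

**Lemma 4.** Let $\alpha_1,\dots,\alpha_k\in[0,1]$. Suppose that for every product policy $f$ and every $w\ge0$, some deterministic $M_0$-mode policy $\pi$ satisfies
$$\sum_iw_ip_i(\pi)\ge\sum_i\alpha_iw_ip_i(f).$$
Then for every feasible $\tau$, some $(k+1)M_0$-mode policy satisfies $p_i\ge\alpha_i\tau_i$ for all $i$.

*Proof.* Deterministic $M_0$-mode policies give a finite set $\mathcal P$ of probability vectors. Suppose that $(\alpha_i\tau_i)_i$ lies outside the closed convex set $\operatorname{conv}\mathcal P-\mathbb R^k_{\ge0}$. Then there is $w\ge0$ with
$$\sum_i\alpha_iw_i\tau_i>\max_{p\in\mathcal P}w\cdot p.$$
This contradicts the hypothesis for a product policy that is optimal for the weights $\alpha_iw_i$.

Hence a point of $\operatorname{conv}\mathcal P$ dominates $(\alpha_i\tau_i)_i$. By Carathéodory's theorem, it is a mixture of at most $k+1$ elements of $\mathcal P$. The initial mode selects which of the corresponding policies to run. ∎

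*Proof of Theorem 3.* Fix $f$ and $w\ge0$. Choose the messages by Lemma 3, applied to the weights $w_i\mathbf 1[i\notin H]$.

For $i\in H$, the messages record whether $i\in B_j$. Thus $y_{ij}=\mathbf 1[i\in B_j]$, and the expectation in (2) equals $p_i^*$. For $i\notin H$, use
$$1-\prod_j(1-y_{ij})\ge1-e^{-Y_i}\ge(1-1/e)\min(Y_i,1)=(1-1/e)\big(Y_i-(Y_i-1)_+\big).$$
Lemma 2 now gives a deterministic policy whose weighted value is at least
$$\sum_{i\in H}w_ip_i^*+(1-1/e)(1-\varepsilon)\sum_{i\notin H}w_ip_i^*.$$
It has at most $N\nu^{(2N)^J}(eN)^{k/N}$ modes. Lemma 4 completes the proof. ∎

**Remark 1.** Any fixed number of additional sc-LTL constraints, such as the safety constraint of [1], can be kept at their exact thresholds. Take the product with their automata and place the resulting targets in $H$. For fixed formulas this changes $\nu$, and the cost of tracking the automata, by constant factors.

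## VI. Necessity of Exponentially Many Modes

### A. A Nested Allocation Model for Reachability

Define $\rho_0=1$ and $\rho_d=1-e^{-\rho_{d-1}}$. Then $\rho_1=1-1/e$. The sequence decreases to $0$, the only fixed point of the recursion.

**Theorem 4.** For every $d\ge1$ and $\alpha\in(\rho_d,1]$, there is an integer $C\ge2$ such that for all $r\ge1$,
$$\ln m_\lozenge(Cr,C^r,\alpha)\ge r/C.$$
For $d=1$, the state bound $C^r$ can be replaced by $Cr$.

Fix an integer $D\ge2$, and put $K=D^3$ and $\theta=D/K$. The model has $r$ *lanes*. Its targets are the pairs $(l,u)\in[r]\times[D]^d$.

A *call of height $h$* has a set $\mathcal L$ of active lanes and a word $u_l\in[D]^{d-h}$ for each $l\in\mathcal L$. A call of height $0$ visits the targets $(l,u_l)$, $l\in\mathcal L$, and returns. A call of height $h\ge1$ performs $K$ rounds of the following form:

1. Each active lane is selected independently with probability $\theta$.
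2. The controller sees the selection and chooses a letter $x_l\in[D]$ for each selected lane.
3. A call of height $h-1$ is run on the selected lanes, with words $u_lx_l$.

The model runs one call of height $d$ on all lanes and then enters an unlabeled sink.

The state is the call stack, and the selection and letters of a round are erased when that round ends. Apart from the round counters and the program position, the state records for each lane its current word and whether it awaits a letter. There are therefore at most $C_0^r$ states, with $C_0$ depending only on $d$ and $D$.

For $d=1$ we instead serve the lanes one at a time within each round: lane $l$ is selected with probability $\theta$, and if so the controller visits one of its $D$ targets. This version has at most $Kr(D+2)+1$ states.

**Lemma 5.** Some policy visits every target with probability at least $1-d/(2\sqrt D)$.

*Proof.* In each call, give each active lane a uniformly random ordering of $[D]$, and use its letters in that order until they run out. The number $V$ of selections of a lane is binomial with mean $D$ and variance at most $D$. A given letter is used with probability
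$$\frac{\mathbb E\min(V,D)}D=1-\frac{\mathbb E|V-D|}{2D}\ge1-\frac1{2\sqrt D}.$$
Subcalls use fresh randomness. By induction, each target is visited with probability at least $(1-1/(2\sqrt D))^d\ge1-d/(2\sqrt D)$. ∎

The *score* of a call of height $h$ is $D^{-h}$ times the number of distinct targets visited during it.

**Lemma 6.** Under any $M$-mode policy, and from any starting state and mode, a call of height $h$ has expected score at most
$$\Big(\rho_h+\frac h{2D}\Big)|\mathcal L|+K^h\ln M.$$

*Proof.* For $h=0$ the score is $|\mathcal L|$. Let $h\ge1$, and let $\Xi$ list the modes at the starts of the $K$ rounds.

The state at the start of a round does not depend on earlier rounds of the call. The law of the call is therefore a product of $K$ factors, where factor $t$ involves only round $t$ and the modes at its boundaries. Hence the rounds are independent given $\Xi$.

For each of the $D^h|\mathcal L|$ targets $i$ available to the call, let $z_{ti}$ be the probability given $\Xi$ that round $t$ visits $i$. Put $z_i=\sum_tz_{ti}$. Since $0\le e^{-z}-(1-z)\le z^2/2$ on $[0,1]$,
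$$P(i\text{ is visited}\mid\Xi)=1-\prod_t(1-z_{ti})\le1-e^{-z_i}+\frac12\sum_tz_{ti}^2.\tag{3}$$

We first bound the quadratic term. Let $\chi_{tl}$ indicate that lane $l$ is selected in round $t$, and let $a_{tl}=\mathbb E[\chi_{tl}\mid\Xi]$. Then $z_{ti}\le a_{tl}$ for every target $i$ of lane $l$. The $\chi_{tl}$ are independent with mean $\theta$. By Pinsker's inequality and this independence,
$$2\sum_{t,l}\mathbb E(a_{tl}-\theta)^2\le\sum_{t,l}I(\chi_{tl};\Xi)\le I(\chi;\Xi)\le K\ln M.$$
As $\mathbb Ea_{tl}=\theta$ and $K\theta^2=1/D$, it follows that
$$\frac1{2D^h}\sum_{t,i}\mathbb Ez_{ti}^2\le\frac12\sum_{t,l}\mathbb Ea_{tl}^2\le\frac{|\mathcal L|}{2D}+\frac K4\ln M.\tag{4}$$

For the other term, put $b=\rho_{h-1}+(h-1)/(2D)$. Each subcall has $\theta|\mathcal L|$ active lanes in expectation. The induction hypothesis gives
$$D^{-h}\sum_i\mathbb Ez_i\le\frac KD\big(b\,\theta|\mathcal L|+K^{h-1}\ln M\big)=b|\mathcal L|+\frac{K^h}D\ln M.$$
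The tangent bound $1-e^{-z}\le1-e^{-b}+e^{-b}(z-b)$ then yields
$$D^{-h}\sum_i\mathbb E(1-e^{-z_i})\le(1-e^{-b})|\mathcal L|+\frac{K^h}D\ln M.\tag{5}$$

Now $1-e^{-b}\le\rho_h+(h-1)/(2D)$ and $K^h/D+K/4\le K^h$. Combining (3), (4) and (5) proves the bound.

The argument also applies to the sequential version for $d=1$. There too each round starts in a fixed state, the selections are independent, and a round visits exactly one target per selected lane. ∎

*Proof of Theorem 4.* Choose $D$ so large that
$$\gamma:=\alpha\Big(1-\frac d{2\sqrt D}\Big)-\rho_d-\frac d{2D}>0.$$
The thresholds $\tau_i=1-d/(2\sqrt D)$ are feasible by Lemma 5. A policy with $p\ge\alpha\tau$ has expected score at least $r\alpha(1-d/(2\sqrt D))$. If it has $M$ modes, Lemma 6 gives $\ln M\ge\gamma r/K^d$. The model has $rD^d$ targets, so the theorem follows for a large enough $C$. ∎

### B. A Recall Model for Latching Formulas

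**Theorem 5.** If $\varphi$ is latching and $0<\alpha\le1$, there is an integer $C$ such that $\ln m_\varphi(Cr,Cr,\alpha)\ge r/C$ for all $r\ge1$.

*Proof.* Take the states and words of Definition 2, and a word $u_0$ leading to $o$. By repeating $x$, assume $|x|\ge|u|$.

The residuals $p$ and $q$ differ. After exchanging $(u,p)$ with $(v,q)$ if necessary, $p\setminus q$ is a nonempty $\omega$-regular language. It therefore contains an ultimately periodic word $\zeta$. The word $zzz\cdots$ belongs to neither $p$ nor $q$, because its runs from these states never reach $\top$.

Let $D=\lceil4/\alpha\rceil$, and index the specifications by $(g,j)\in[r]\times[D]$. The model draws independent uniform marks $\kappa_1,\dots,\kappa_r\in[D]$. Labeling $(g,j)$ reads
$$u_0\,x^g\,u\,zzz\cdots\quad\text{if }j=\kappa_g,\qquad u_0\,x^g\,v\,zzz\cdots\quad\text{otherwise}.$$
The mark $\kappa_g$ affects the labels only during a window of $|u|$ steps, and these windows are disjoint. The state holds the time, and it holds $\kappa_g$ only during its window.

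At time $t_0=|u_0|+(r+1)|x|$, the state holds no mark. The model then draws a uniform $g\in[r]$, and the controller chooses $j\in[D]$. Labeling $(g,j)$ finishes its current copy of $z$ and continues with $\zeta$. All other labelings keep repeating $z$. From this point the state needs only $(g,j)$ and a counter of constant range. The model therefore has $O(rD)$ states.

A specification is satisfied exactly when it is the chosen pair $(g,j)$ and $j=\kappa_g$. A policy that remembers all marks attains $\tau_i=1/(rD)$ for every $i$.

Now take an $M$-mode policy, and let $\mu$ be its mode at time $t_0$. The law of its choice has the form $\pi(j\mid\mu,g)$. For each fixed mode $a$, let $W_a=\sum_g\pi(\kappa_g\mid a,g)$. This is a sum of $r$ independent variables in $[0,1]$, each of mean $1/D$. Hence $\mathbb Ee^{W_a}\le e^{(e-1)r/D}$, and
$$r\sum_ip_i=\mathbb EW_\mu\le\ln\sum_a\mathbb Ee^{W_a}\le\ln M+\frac{2r}D.$$
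If $p\ge\alpha\tau$, the left side is at least $\alpha r$. Thus $\ln M\ge\alpha r/2$. ∎

### C. Proofs of the Main Theorems

*Proof of Theorem 2.* The set of visited targets is determined by the set of visited states. A product policy therefore needs at most $2^n$ modes, and Lemma 4 gives $m_\lozenge(k,n,1)\le(k+1)2^n$. This proves the first case.

Suppose that $\ln n(k)=o(k)$. Apply Theorem 3 with $H=\emptyset$ and with $N$ and $\varepsilon$ fixed. By (1),
$$\limsup_{k\to\infty}\frac1k\ln m_\lozenge\big(k,n(k),(1-1/e)(1-\varepsilon)\big)\le\frac{\ln(eN)}N.$$
Since $N$ is arbitrary, the left side is zero. Hence $\alpha_\lozenge(n)\ge1-1/e$.

If $n(k)$ is not $o(k)$ and $\alpha>1-1/e$, apply Theorem 4 with $d=1$ and $r=\lfloor\min(k,n(k))/C\rfloor$. This $r$ is not $o(k)$, so by monotonicity neither is $\ln m_\lozenge(k,n(k),\alpha)$. This completes the second case.

If $\ln n(k)$ is not $o(k)$ and $\alpha>0$, choose $d$ with $\rho_d<\alpha$. Apply Theorem 4 with $r=\lfloor\min(k/C,\ \ln n(k)/\ln C)\rfloor$, which again is not $o(k)$. ∎

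*Proof of Theorem 1.* If $\varphi$ is bounded, every word of length $|Q|$ leads to $\top$ or $\emptyset$. Given any policy, store the first $|Q|$ states and draw each action from its conditional law given the states seen so far. This preserves the law of those states, and hence every $p_i$. It uses at most $(n+1)^{|Q|}$ modes, so $\alpha_\varphi(n)=1$.

If $\varphi$ is local, the two inequalities of Lemma 1 transfer the second case of Theorem 2. They change the size bound only by a fixed power or a constant factor.

If $\varphi$ is latching, apply Theorem 5 with $r=\lfloor\min(k,n(k))/C\rfloor$. ∎

## VII. Case Study

The grid world of [1] uses the constraint $\lozenge C$ and the objective $\lozenge(A\wedge\lozenge B)$. Consider a mission with $k$ requirements of one of these types, on models with at most $k^2$ states.

For $\lozenge C$, the automaton has a single state other than $\top$, and that state is pending and has a self-loop. The formula is local. In the worst case, guaranteeing $64\%$ of every threshold takes $2^{\Omega(k)}$ modes, whereas $63\%$ takes only $2^{o(k)}$. More precisely, fix $\varepsilon$ and choose $N=\lceil e^{(\varepsilon/4)\sqrt{\ln k}}\rceil$ in (1). Then $(2N)^J=k^{1/4+o(1)}$, so $\ln M\le k\,e^{-(\varepsilon/5)\sqrt{\ln k}}$ for large $k$.

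For $\lozenge(A\wedge\lozenge B)$, take $o=q=q_{\rm init}$. Let $u$ be the letter $\{A\}$, and let $x$, $v$ and $z$ each be the letter in which no proposition holds. These satisfy Definition 2, so the formula is latching. Even $1\%$ of every threshold takes $2^{\Omega(k)}$ modes in the worst case.

A deadline changes the answer. Suppose that $B$ must follow some occurrence of $A$ within a fixed number $\Delta$ of steps. Before acceptance, the automaton state is then determined by the last $\Delta$ letters, so two distinct states other than $\top$ cannot share a loop. The initial state is still pending and on a cycle. The formula is therefore local, and the value returns to $1-1/e$.

## VIII. Conclusion

We determined the loss needed to replace the product switching policy by one with subexponentially many modes. For $k$ instances of a fixed sc-LTL formula, on models of at least linear and subexponential size, the supremum of the guaranteed fractions is $1$, $1-1/e$ or $0$. For reachability the classification covers every model size. The results are asymptotic and worst-case. They leave open the exact growth of memory below $1-1/e$, the behavior at the threshold itself, and the cost of computing the compressed policies.

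## Appendix

*Proof of Lemma 3.* On $[0,1]$ define
$$g(y)=\Big(y+\frac1N\Big)\ln(1+Ny)-y.$$
Then $g(0)=0$, $g'(y)=\ln(1+Ny)$ and $g''(y)=1/(y+1/N)$. Thus $g$ is convex and $0\le g(y)\le y\ln(N+1)$. Write $G(v)=\sum_iw_ig(v_i)$ and $V=\sum_iw_ip_i^*$.

For a finitely valued random variable $W$, define
$$\Phi_j(W)=\mathbb E\,G\big(\mathbb E[\mathbf 1_{B_j}\mid W]\big),\qquad F_j(R)=\max_{c:2^{[k]}\to[R]}\Phi_j\big(c(B_j)\big).$$
Each $F_j$ is nondecreasing, and
$$0\le\sum_jF_j(R)\le V\ln(N+1).\tag{6}$$

We first show that
$$\Phi_j(W)\le F_j(R)\quad\text{whenever }W\text{ takes at most }R\text{ values},\tag{7}$$
even if $W$ depends on later blocks. For each value $a$ of positive probability, let $\ell_a$ be the affine tangent to $G$ at $\mathbb E[\mathbf 1_{B_j}\mid W=a]$. Let $c(B)$ be a value $a$ that maximizes $\ell_a(\mathbf 1_B)$, and put $W'=c(B_j)$. Since each $\ell_a$ is affine and lies below $G$,
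$$\Phi_j(W)=\mathbb E\,\ell_W(\mathbf 1_{B_j})\le\mathbb E\,\ell_{W'}(\mathbf 1_{B_j})=\mathbb E\,\ell_{W'}\big(\mathbb E[\mathbf 1_{B_j}\mid W']\big)\le\Phi_j(W').$$
This proves (7).

Next we choose the message length. Let $R_t=\nu^{(2N)^t}$, so that $R_{t+1}=R_t^{2N}$. By (6), some $t\in\{0,\dots,J-1\}$ satisfies
$$\sum_j\big(F_j(R_{t+1})-F_j(R_t)\big)\le\frac{V\ln(N+1)}J\le\frac{\varepsilon^2V}4.$$
Take $R=R_t$, and let $c_j$ attain $F_j(R)$.

The prefix $X_{\le j}$ determines $c_j(B_j)$, so Jensen's inequality gives $\Phi_j(X_{\le j})\ge F_j(R_t)$. The full transcript takes at most $R_{t+1}$ values, so (7) gives $\Phi_j(X_{\le N})\le F_j(R_{t+1})$. Hence
$$\sum_j\big(\Phi_j(X_{\le N})-\Phi_j(X_{\le j})\big)\le\frac{\varepsilon^2V}4.\tag{8}$$

Let $\bar y_{ij}=P(i\in B_j\mid X_{\le N})$ and
$$\Delta_{ij}=g(\bar y_{ij})-g(y_{ij})-g'(y_{ij})(\bar y_{ij}-y_{ij}),\qquad\Delta_i=\sum_j\Delta_{ij}.$$
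The linear term has mean zero, because $\mathbb E[\bar y_{ij}\mid X_{\le j}]=y_{ij}$. Thus (8) says that $\sum_iw_i\mathbb E\Delta_i\le\varepsilon^2V/4$. Also, $g$ is convex and $g''\ge1/(y_{ij}+1/N)$ on $[0,y_{ij}]$, so
$$\Delta_{ij}\ge\frac{(y_{ij}-\bar y_{ij})_+^2}{2(y_{ij}+1/N)}.$$

The blocks are disjoint, so $\sum_j\bar y_{ij}\le1$. On the event $Y_i>1$, the Cauchy–Schwarz inequality gives
$$Y_i-1\le\sum_j(y_{ij}-\bar y_{ij})_+\le\sqrt{2\Delta_i(Y_i+1)}\le2\sqrt{\Delta_iY_i}.$$
A second application of Cauchy–Schwarz yields
$$\sum_iw_i\mathbb E(Y_i-1)_+\le2\Big(\sum_iw_i\mathbb E\Delta_i\Big)^{1/2}\Big(\sum_iw_i\mathbb EY_i\Big)^{1/2}\le\varepsilon V.\qquad∎$$
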